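# Offline Multi-Action Policy Learning Beyond the Product Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn a treatment rule from observational data, a decision maker usually estimates two nuisance functions for each action: the mean reward and the propensity. Zhou, Athey and Wager obtained root-$n$ regret when the product of the two estimation errors is $o(n^{-1/2})$. We replace this product, the area of a rectangle, by the area of a subregion that reflects how hard each nuisance is to approximate. Our algorithm corrects arbitrary pilot estimates by two convex programs and leaves the policy optimization step unchanged. It has root-$n$ regret under the product condition. It also has root-$n$ regret when one nuisance has a finite entropy integral and the other is merely measurable, without being told which is which. We then prove a matching lower bound: in the worst case over models with given approximation properties, the minimax regret is of order $n^{-1/2}$ plus this area.

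## 1. Introduction

Organizations increasingly choose actions one individual at a time, and would like to learn how to do so from records of past decisions. Two mechanisms shape such records: how actions were assigned, and how outcomes responded. The two are seldom equally complicated.

- *Health care.* Prescribing may follow a short guideline, while the response to a drug depends on the patient's history in ways nobody can model.
- *Digital advertising.* Purchase probabilities may vary smoothly with a few features, while past ads were allocated by opaque legacy systems.
- *Public programs.* The first situation may hold for some programs and the second for others, and the analyst may not know which.

Formally, one observes $n$ triples of features, action and reward, and seeks a policy with small regret in a class $\Pi$. Zhou, Athey and Wager (2018), henceforth ZAW, maximize a cross-fitted doubly robust estimate of policy value, and call the method CAIPWL. Let $\alpha$ and $\beta$ be the root-mean-square errors of the estimated mean reward and propensity. Their main result, Theorem 3, assumes that for every action

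$$\alpha\beta=o(n^{-1/2}).\tag{1}$$

It concludes that for large $n$, with probability at least $1-2\delta$, the regret is at most

$$\Big(54.4\sqrt2\,\kappa+435.2+\sqrt{2\log(1/\delta)}\Big)\sqrt{V_*/n}.\tag{2}$$

Here $\kappa$ is an entropy integral of $\Pi$ and $V_*$ is a variance parameter.

Condition (1) can fail in each example above. If one nuisance cannot be learned at any polynomial rate, the other must be learned at an almost parametric rate. We therefore ask: how much regret do unknown nuisance functions really force, and can a single algorithm attain that amount?

### 1.1. Our Contributions

We let the analyst supply arbitrary pilot estimators together with a list of candidate functions, which we call a *library*. Let $H_\mu(s)$ and $H_e(s)$ be the logarithms of the number of entries one must read to approximate the mean reward and the propensity within $s$. These play the role of metric entropies and may be infinite. Our central quantity is

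$$\Psi_n=\operatorname{Area}\Big\{(s,t)\in(0,\alpha]\times(0,\beta]:\ n\max(s,t)^2\le\min\big(H_\mu(s),H_e(t)\big)\Big\}.\tag{3}$$

It never exceeds $\alpha\beta$, and it equals $\alpha\beta$ when both entropies are infinite.

First, we give an algorithm with expected regret $O(n^{-1/2}+\Psi_n)$ at every sample size (Theorem 1). It does not know $\alpha$, $\beta$, $H_\mu$ or $H_e$. It satisfies (2) whenever $\Psi_n=o(n^{-1/2})$ and both nuisances can be estimated consistently, a requirement that a dense library meets automatically (Corollary 1). For example, on $[0,1]^p$ it suffices that *either* nuisance be Hölder of order above $p/2$. The other may be any measurable function, and the feature distribution is arbitrary.

Second, we show that $n^{-1/2}+\Psi_n$ is the minimax regret in the worst case over libraries, up to constant factors (Theorem 2).

As an illustration, suppose the two entropies grow like $s^{-\omega_1}$ and $s^{-\omega_2}$, where $\omega_1\le\omega_2$. At the usual estimation rates $n^{-1/(2+\omega_i)}$, condition (1) reads $\omega_1\omega_2<4$. Our condition reads $\omega_1<2$, with no restriction on $\omega_2$. Corollary 2 also gives the optimal rate when root-$n$ regret is impossible.

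### 1.2. Related Work

*Policy learning.* Kitagawa and Tetenov (2018), Zhan et al. (2021) and Jin et al. (2022) prove root-$n$ type bounds with known propensities. With unknown propensities, the analyses of Athey and Wager (2021), ZAW, and Foster and Syrgkanis (2023) rest on second-order conditions such as (1). So do the recent ones of Bibaut et al. (2026) and Mandal (2026). Luedtke and Chambaz (2017) show that regret is $o_p(n^{-1/2})$ under a fixed distribution once the nuisance remainder is negligible. The closest exception to the product condition is Kallus (2018), who uses policy-dependent balancing weights when the mean reward lies in a reproducing kernel Hilbert space.

*Estimating one parameter.* If only the pilot errors are known, their product cannot be improved (Balakrishnan et al. 2023, Jin and Syrgkanis 2024). With further structure it can. Hirshberg and Wager (2021) need a Donsker class for the outcome regression and no propensity model. Wang and Shah (2024) need a sparse logistic propensity and no outcome model. Bradic et al. (2019) and Liu et al. (2023) allow either nuisance to be the sparse one. Van der Laan et al. (2024) obtain related robustness by calibration, under further conditions.

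Following a question of Gu (2025), Gu et al. (2026) improve the product rate by separating approximation error from stochastic error. Hu and Simchi-Levi (2026) determine the minimax risk of the partially linear model in those terms. Their worst case over nuisance classes is of the same kind as our worst case over libraries. For two Hölder nuisances, the higher-order methods of Robins et al. (2008) exploit additional linear structure; see Section 5.3.

*Ideas we borrow.* Using the optimality conditions of two penalized regressions to control the product term is due to Bradic et al. (2019). Fitting outcome corrections at the evaluation features, with responses from another sample, follows Wang and Shah (2024). Our loss for the inverse propensity is that of Chernozhukov et al. (2022). We also use complexity regularization (Barron 1991), atomic norm penalties (Bhaskar et al. 2013), and sparse-mixture lower bounds (see Cai and Guo 2017).

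To our knowledge, the characterization (3) and its adaptive attainment are new. The main device is a norm that performs chaining on an arbitrary library and is stable under multiplication by policies.

## 2. Problem Setup

We observe iid triples $(X_i,A_i,Y_i)$, $i\le n$. The features $X_i$ lie in $\mathcal X$, the action $A_i$ lies in $\{1,\dots,d\}$ with $d\ge2$, and $Y_i=Y_i(A_i)$ is the potential reward of that action. Write

$$\mu_a(x)=\mathbf E[Y(a)\mid X=x],\qquad e_a(x)=\mathbf P[A=a\mid X=x],$$

and let $\|\cdot\|$ be the norm of $L^2(P_X)$.

**Assumption 1.** The potential rewards lie in $[0,1]$ and are independent of $A$ given $X$. For a known $\eta>0$, we have $e_a(x)\ge\eta$ for all $a$ and $x$.

A policy $\pi$ maps features to actions. Its value is $Q(\pi)=\mathbf E[Y(\pi(X))]$ and its regret is $R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)$. For measurability, we assume that points of $\mathcal X$ are measurable and that every policy in $\Pi$ is a pointwise limit of a sequence from a fixed countable subclass.

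**Definition 1.** The Hamming distance between two policies on a finite list of points, with repetitions allowed, is the fraction of the list on which they differ. Let $N_H(\epsilon)$ be the supremum, over all lists, of the $\epsilon$-covering number of $\Pi$. The entropy integral is $\kappa=\int_0^1\sqrt{\log N_H(\epsilon^2)}\,d\epsilon$.

**Assumption 2.** $\kappa<\infty$.

The covering assumption of ZAW implies Assumption 2. In particular, it holds for decision trees of fixed depth. We make no assumption on the nuisance functions, and instead measure their complexity.

**Definition 2.** A *library* is a sequence $f_1,f_2,\dots$ of measurable functions from $\mathcal X$ to $[0,1]$. A nonincreasing function $H:(0,1]\to[0,\infty]$ is a *profile* of a function $g$ if, whenever $H(s)<\infty$, some $j\le\exp(H(s))$ satisfies $\|f_j-g\|\le s$.

**Remark 1.** Suppose a model has sup-norm covering numbers $N(s)$. List its $2^{-k}$-nets for $k=0,1,\dots$ in order. Every member of the model then has the profile $\log N(s/2)+\log\log_2(4/s)$. For a Hölder ball of order $b$ on $[0,1]^p$, this is $O(s^{-p/b})$.

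Countably many libraries can be merged by placing entry $j$ of library $k$ in position $2^{k-1}(2j-1)$. This adds at most $k\log2$ to a profile, so the analyst need not choose among models. Misspecification is allowed: it makes $H(s)$ infinite for small $s$.

**Definition 3.** Given $\alpha,\beta\in[0,1]$ and profiles $H_\mu,H_e$, define $\Psi_n$ by (3). With $\sup\emptyset=0$, the *effective errors* are

$$\alpha^*=\sup\{s\in(0,\alpha]:ns^2\le H_\mu(s)\},\qquad \beta^*=\sup\{t\in(0,\beta]:nt^2\le H_e(t)\}.$$

Monotonicity of the profiles gives

$$H_\mu(s)\ge n(\alpha^*)^2\ \text{ for } s<\alpha^*,\qquad H_e(t)\ge n(\beta^*)^2\ \text{ for } t<\beta^*.\tag{4}$$

**Lemma 1.** *If $\alpha^*\le\beta^*$, then*

$$\Psi_n=\int_0^{\alpha^*}\min\Big\{\beta^*,\sqrt{H_\mu(s)/n}\Big\}\,ds\ \ge\ (\alpha^*)^2.$$

*If $\beta^*\le\alpha^*$, the same holds with the two nuisances exchanged.*

*Proof.* The region in (3) lies in $(0,\alpha^*]\times(0,\beta^*]$. For $s<\alpha^*$ and $t<\beta^*$, (4) shows that the only constraint that can fail is $nt^2\le H_\mu(s)$. This gives the integral. By (4), its integrand is at least $\alpha^*$. ∎

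Throughout, $C_0$ denotes a universal constant and $C$ a constant depending only on $d$ and $\eta$. Both may change from line to line. We take $n=4m$ for an integer $m\ge1$. In general, discarding at most three observations affects only the constants.

## 3. Algorithm: Balanced Cross-fitted Augmented Inverse Propensity Weighted Learning

The algorithm, B-CAIPWL for short, splits the data into four folds of size $m$. These serve as the training fold, the selection fold, an auxiliary fold $I'$ and an evaluation fold $I$. The roles are rotated so that each fold is evaluated once. We describe one rotation and one action $a$, drop the subscript $a$, and write $D=\mathbf 1\{A=a\}$.

**Pilots and selection.** On the training fold, compute estimates $\mu^0$ and $e^0$ with values in $[0,1]$ by any method. Put $f_0=\mu^0$. On the selection fold, let $\bar\mu=f_j$, where $j\ge0$ minimizes

$$\frac1m\sum_i D_i\big(Y_i-f_j(X_i)\big)^2+\frac{16\log(j+2)}m.$$

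Repeat this with $f_0=e^0$ and the loss $(D_i-f_j(X_i))^2$. For the selected index, set $\bar e=\max(f_j,\eta)$ and $\bar\gamma=1/\bar e$.

**A norm.** We now work with vectors indexed by $I\cup I'$. A function of the features is identified with its vector of values, and products are taken coordinatewise. Let $P_m$ and $P'_m$ denote averages over $I$ and $I'$, and put

$$|h|_1=\frac1m\sum_{i\in I\cup I'}|h_i|,\qquad |h|_2^2=\frac1m\sum_{i\in I\cup I'}h_i^2.$$

Let $\mathcal W$ be the set of vectors $(\mathbf 1\{\pi(X_i)=a\})_{i\in I\cup I'}$ with $\pi\in\Pi$, and let $L=\log(n|\mathcal W|)$. Define

$$g_1=\bar\mu,\qquad g_2=\bar\gamma,\qquad g_{2j+1}=f_j,\qquad g_{2j+2}=1/\max(f_j,\eta)\quad(j\ge1).$$

An *atom* is an expression $h=w_1\cdots w_k\,(g_j-g_l)$ with $l<j$, $k\ge0$ and $w_1,\dots,w_k\in\mathcal W$. Its cost is

$$\operatorname{cost}(h)=|h|_2\sqrt{\frac{\log j+(k+1)L}{m}}.$$

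For any vector $h$, set

$$\|h\|_*=\inf\Big\{|h_0|_1+\sum_{l\ge1}|c_l|\operatorname{cost}(h_l):\ h=h_0+\sum_{l\ge1}c_lh_l\Big\}.$$

Here the sums are finite, $h_0$ is arbitrary, and $h_1,h_2,\dots$ are atoms. This is a norm, because every cost is at least a fixed positive multiple of $|\cdot|_1$.

**Balancing.** With $\lambda=4/\eta$, compute

$$\hat u\in\arg\min_u\ \tfrac12P_m[\bar e\,u^2]-P'_m[D(Y-\bar\mu)u]+2\lambda\|u\|_*,\tag{5}$$

$$\hat v\in\arg\min_v\ \tfrac12P_m[D(\bar\gamma+v)^2]-P_m[v]+2\lambda\|v\|_*.\tag{6}$$

In each case take the minimizer of least Euclidean norm, or zero if there is none. The score of action $a$ for $i\in I$ is

$$\hat\Gamma_{ia}=\bar\mu(X_i)+\hat u_i+D_i\big(\bar\gamma(X_i)+\hat v_i\big)\big(Y_i-\bar\mu(X_i)-\hat u_i\big).\tag{7}$$

> **Algorithm 1 (B-CAIPWL).**
> 1. For each rotation and each action, compute $\bar\mu$ and $\bar e$, solve (5) and (6), and form the scores (7).
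> 2. Return a maximizer $\hat\pi$ over $\Pi$ of $\hat Q(\pi)=\frac1n\sum_{i=1}^n\hat\Gamma_{i,\pi(X_i)}$.

**Remark 2.** The correction $\hat u$ does not use the actions or rewards in $I$, and $\hat v$ does not use the rewards in $I$. This keeps the first-order errors centered, however complicated the corrections are.

One score matrix serves all policies, so the tree optimizers of ZAW apply unchanged. Computing the scores may be expensive. Atoms with $\log j+(k+1)L\ge2m$ are redundant, since $|h|_1\le\sqrt2|h|_2$, so (5) and (6) are finite convex programs. They can, however, be exponentially large.

## 4. Oracle Regret Bound

With known nuisances one would use

$$\Gamma_{ia}=\mu_a(X_i)+\frac{\mathbf 1\{A_i=a\}}{e_a(X_i)}\big(Y_i-\mu_a(X_i)\big),\qquad \tilde Q(\pi)=\frac1n\sum_{i=1}^n\Gamma_{i,\pi(X_i)}.$$

Under Assumption 1, $\mathbf E\tilde Q(\pi)=Q(\pi)$. Let $V=\mathbf E\max_{a,a'}(\Gamma_{ia}-\Gamma_{ia'})^2$, which is at most $C$. The parameter in (2) is

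$$V_*=\sup_{\pi,\pi'\in\Pi}\mathbf E\big(\Gamma_{i,\pi(X_i)}-\Gamma_{i,\pi'(X_i)}\big)^2\le V.$$

The next lemma is standard; Appendix B gives a proof.

**Lemma 2.** *Under Assumptions 1 and 2:*

*(a)* $\mathbf E\sup_{\pi,\pi'\in\Pi}\big|(\tilde Q-Q)(\pi)-(\tilde Q-Q)(\pi')\big|\le C_0\kappa\sqrt{V/n}$.

*(b) For fixed points $x_i$, fixed numbers $b_i$, and independent centered variables $\varepsilon_i\in[-1,1]$,*

$$\mathbf E\sup_{\pi\in\Pi}\Big|\frac1m\sum_{i=1}^m\mathbf 1\{\pi(x_i)=a\}\,b_i\varepsilon_i\Big|\le\frac{C_0(1+\kappa)}{\sqrt m}\Big(\frac1m\sum_{i=1}^m b_i^2\Big)^{1/2}.$$

Part (a) bounds the regret of a maximizer of $\tilde Q$. It remains to compare $\hat Q$ with $\tilde Q$.

## 5. Regret Bound for (Feasible) B-CAIPWL

For each action $a$, let $\alpha_a,\beta_a\in[0,1]$ satisfy

$$\mathbf E\|\mu^0_a-\mu_a\|^2\le\alpha_a^2,\qquad \mathbf E\|e^0_a-e_a\|^2\le\beta_a^2$$

in every rotation. Take any profiles $H_{\mu_a}$ and $H_{e_a}$ of $\mu_a$ and $e_a$. Let $\Psi_{n,a}$, $\alpha^*_a$ and $\beta^*_a$ be the corresponding quantities of Definition 3, and set

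$$\Delta_n=\sum_{a=1}^d\Big\{\Psi_{n,a}+\frac{(1+\kappa)(\alpha^*_a+\beta^*_a)}{\sqrt n}\Big\}+\frac{(1+\kappa^2)\log n}{n}.$$

### 5.1. Uniform Concentration with Balanced Estimates

Fix a rotation and an action, and write

$$\gamma=1/e,\qquad \zeta=1-D\gamma,\qquad r=\mu-\bar\mu,\qquad q=\gamma-\bar\gamma,$$

$$z=\bar e\,\hat u-e\,r,\qquad y=q-\hat v.$$

Thus $r$ and $q$ are the errors before balancing, and $z$ and $y$ are the residuals after it. Let $\mathcal H_1$ be the $\sigma$-field generated by the data outside $I$, the pilots, and the features in $I$. Let $\mathcal H_2$ also include the actions in $I$.

**Lemma 3.** *There are events $G_1\in\mathcal H_1$ and $G_2\in\mathcal H_2$, with $G_2\subseteq G_1$ and $\mathbf P(G_2)\ge1-4/n$, with the following properties. On $G_1$,*

$$\|\hat u\|_*+P_m[z^2]\le C|r|_2^2,\qquad \max_{i\in I}|z_i|\le C.\tag{8}$$

*On $G_2$, for every vector $h$,*

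$$\|\hat v\|_*+P_m[Dy^2]\le C|q|_2^2,\qquad |P_m[Dy\,h]|+|P_m[D\gamma z\,h]|\le C\|h\|_*.\tag{9}$$

Each residual is therefore nearly orthogonal to every vector of small norm $\|\cdot\|_*$. Moreover, the norm of each correction is quadratic in the error that it corrects. This is why the two corrections do not undo each other.

**Lemma 4.** *Under Assumptions 1 and 2, there is an event $G$ with $\mathbf P(G)\ge1-16d/n$ such that*

$$\mathbf E\Big[\mathbf 1_G\sup_{\pi\in\Pi}|\hat Q(\pi)-\tilde Q(\pi)|\Big]\le C\Delta_n.$$

*Main Steps of the Proof.* The difference of scores splits into two centered terms and a bilinear term. Lemma 2(b) controls the centered terms. Lemma 3 bounds the bilinear term in two ways, one for each nuisance. We use the bound for the nuisance with the smaller effective error, and approximate that nuisance by a chain of library entries. The total cost of the chain is a Riemann sum for the integral in Lemma 1. Complete proofs of Lemmas 3 and 4 are in Appendices C and D.

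### 5.2. Main Regret Bound

**Theorem 1.** *Under Assumptions 1 and 2, for every library, all pilot estimators and every $n\ge4$, the policy returned by B-CAIPWL satisfies*

$$\mathbf E R(\hat\pi)\le C_0\,\kappa\sqrt{V/n}+C\Delta_n.$$

*In particular, $\mathbf ER(\hat\pi)\le C'\big(n^{-1/2}+\max_a\Psi_{n,a}\big)$, where $C'$ depends only on $d$, $\eta$ and $\kappa$.*

*Proof.* Since $\hat\pi$ maximizes $\hat Q$, every $\pi\in\Pi$ satisfies

$$Q(\pi)-Q(\hat\pi)\le(\tilde Q-Q)(\hat\pi)-(\tilde Q-Q)(\pi)+2\sup_\Pi|\hat Q-\tilde Q|.$$

On $G$, apply Lemmas 2(a) and 4. Off $G$, use $R\le1$. ∎

The next corollary recovers (2), with the constant $V_*$, under a weaker hypothesis than (1).

**Corollary 1.** *Fix a distribution and a policy class satisfying Assumptions 1 and 2. Suppose that $\alpha_a,\beta_a\to0$ for all $a$, or that the library is $L^2(P_X)$-dense among $[0,1]$-valued functions. Suppose also that each action satisfies at least one of*

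$$\text{(i) }\alpha_a\beta_a=o(n^{-1/2}),\qquad \text{(ii) }\int_0^1\sqrt{H_{\mu_a}(s)}\,ds<\infty,\qquad \text{(iii) }\int_0^1\sqrt{H_{e_a}(t)}\,dt<\infty.$$

*Then $\sup_\Pi|\hat Q-\tilde Q|=o_p(n^{-1/2})$. For every $\delta\in(0,1/2)$ and each sufficiently large $n$, the regret $R(\hat\pi)$ obeys (2) with probability at least $1-2\delta$.*

*Proof.* Use the smallest profiles, which are finite everywhere if the library is dense. Under either initial hypothesis, $\alpha_a^*,\beta_a^*\to0$. Directly from (3),

$$\Psi_{n,a}\le\min\Big\{\alpha_a\beta_a,\ \ n^{-1/2}\int_0^{\alpha^*_a}\sqrt{H_{\mu_a}},\ \ n^{-1/2}\int_0^{\beta^*_a}\sqrt{H_{e_a}}\Big\}=o(n^{-1/2}).$$

So $\Delta_n=o(n^{-1/2})$, and Lemma 4 gives the first claim.

For the second, we use Corollary 7 of Luedtke and Chambaz (2017). It assumes finitely many actions, bounded rewards, overlap, and a Donsker policy class. It states that a maximizer of an objective uniformly within $o_p(n^{-1/2})$ of $\tilde Q$ has regret $o_p(n^{-1/2})$. Our class is Donsker, because each class $\{\mathbf 1\{\pi=a\}:\pi\in\Pi\}$ has finite VC dimension by Lemma 6(b). This gives (2) when $V_*>0$. When $V_*=0$, all policies have the same value. ∎

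**Remark 3.** On $\mathbb R^p$, step functions with rational values on rational boxes form a library that is dense for every $P_X$. On $[0,1]^p$, merge it with the libraries of all Hölder balls of rational order and integer radius. Corollary 1 then applies whenever, for each action, one of $\mu_a$ and $e_a$ is Hölder of order above $p/2$. Constant pilots suffice.

### 5.3. Comparisons

Case (i) of Corollary 1 is the condition of ZAW. Cases (ii) and (iii) require no rate from the pilots, and the case that applies may vary with the action. Theorem 1 also holds in finite samples, uniformly over distributions.

A sharper analysis of CAIPWL with the same pilots could not give these conclusions. Take two constant policies, with $e_1=e_2=\mu_1=1/2$ and $\mu_2=(1+\alpha\beta)/2$, where $\alpha,\beta\le1/2$. Let the pilots be $\mu_1+\alpha$ and $e_1+\beta$ for action 1, and exact for action 2. The estimated value of action 1 has bias $\alpha\beta/(1/2+\beta)\ge\alpha\beta$. If $\sqrt n\,\alpha\beta\to\infty$, CAIPWL has regret $\alpha\beta/2$ with probability tending to one, although all nuisances are constant.

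Compared with Kallus (2018), we allow nonlinear models and let either nuisance be the simple one. Compared with the estimation results of Section 1.2, our bound is uniform over policies and adapts to both profiles.

Theorem 1 uses only how well the library approximates the nuisances, and special structure can permit more. For instance, Robins et al. (2008) estimate a single average at the root-$n$ rate when two Hölder orders average more than $p/4$, under conditions on the feature density. Theorem 1 does not subsume that result. We show next that no improvement is possible from the profiles alone.

## 6. A Matching Lower Bound

Fix $\alpha,\beta,H_\mu,H_e$. Given a library and deterministic pilots, let $\mathcal P$ be the set of distributions satisfying Assumption 1 for which, for every action,

- the pilot errors are at most $\alpha$ and $\beta$, and
- $H_\mu$ and $H_e$ are profiles of $\mu_a$ and $e_a$.

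Define

$$\mathcal R_n=\sup_{\text{library, pilots}}\ \inf_{\hat\pi}\ \sup_{P\in\mathcal P}\ \mathbf E_PR(\hat\pi).$$

The learner may know the library, the pilots and all the parameters. It may randomize and may return policies outside $\Pi$. The worst library may depend on $n$.

**Theorem 2.** *Suppose that $\kappa<\infty$, that two policies in $\Pi$ differ at infinitely many points, and that $\eta\le1/(2d)$. Let $n\ge4$, $\alpha\in[n^{-1/2},1]$ and $\beta\in[0,1]$, and let $H_\mu,H_e\ge\log4$ be nonincreasing. Then*

$$c_0\big(n^{-1/2}+\Psi_n\big)\le\mathcal R_n\le C'\big(n^{-1/2}+\Psi_n\big),$$

*where $c_0>0$ is universal and $C'$ depends only on $d$, $\eta$ and $\kappa$.*

*Main Steps of the Proof.* The upper bound is Theorem 1. For the lower bound, take a point $(s,t)$ of the region in (3). Perturb the two nuisances by amounts of order $s$ and $t$ in a common direction. The profiles allow this direction to be one of exponentially many in $n\max(s,t)^2$, too many for the data to locate it. The resulting confounding hides a treatment effect of order $st$. Superposing such perturbations along a staircase that follows the boundary of the region recovers the whole area. The complete proof is in Appendix E.

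**Corollary 2.** *In Theorem 2, take $\alpha=\beta=1$. Let the two profiles, in either order, be $H_0s^{-\omega_1}$ and $H_0s^{-\omega_2}$, where $H_0\ge\log4$ and $0<\omega_1\le\omega_2\le\infty$. Assume $\omega_1<\infty$, and let $\omega_2=\infty$ mean an infinite profile. As $n\to\infty$,*

$$\mathcal R_n\asymp\begin{cases}n^{-1/2},&\omega_1<2\ \text{ or }\ \omega_1=\omega_2=2,\\[2pt] n^{-1/2}\log n,&\omega_1=2<\omega_2,\\[2pt] n^{-\frac{\omega_1+\omega_2}{\omega_1(2+\omega_2)}},&\omega_1>2.\end{cases}$$

*The last rate is read as $n^{-1/\omega_1}$ when $\omega_2=\infty$.*

*Proof.* For $n\ge H_0$, the effective errors are $\rho_i=(H_0/n)^{1/(2+\omega_i)}$. The two terms in the integrand of Lemma 1 cross at $s_0=(H_0/(n\rho_2^2))^{1/\omega_1}\le\rho_1$. Hence

$$\Psi_n=s_0\rho_2+\sqrt{H_0/n}\int_{s_0}^{\rho_1}s^{-\omega_1/2}\,ds.$$

This is of order $\rho_1^2=o(n^{-1/2})$ if $\omega_1<2$. It is of order $n^{-1/2}(1+\log(\rho_1/s_0))$ if $\omega_1=2$, and of order $s_0\rho_2$ if $\omega_1>2$. ∎

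**Remark 4.** The product bound gives $n^{-1/2}+\rho_1\rho_2$. The gain is polynomial whenever $\omega_1\ne\omega_2$ and $\omega_1\omega_2>4$. For example:

| $(\omega_1,\omega_2)$ | Product bound | B-CAIPWL |
|---|---|---|
| $(1,10)$ | $n^{-5/12}$ | $n^{-1/2}$ |
| $(1,\infty)$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $(3,6)$ | $n^{-13/40}$ | $n^{-3/8}$ |
| $(3,\infty)$ | $n^{-1/5}$ | $n^{-1/3}$ |

## 7. Conclusion and Future Work

When nuisance functions are described by pilot errors and approximation profiles, their worst-case cost in policy learning is the area (3). A single algorithm attains this cost without knowing either description. We have not optimized the dependence on $d$ and $\eta$, and we do not claim polynomial running time. It would be useful to solve the balancing programs efficiently for standard models, and to adapt to linear structure when it is present.

## References

- Athey, S., Wager, S. (2021). Policy learning with observational data. *Econometrica* 89.
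- Balakrishnan, S., Kennedy, E., Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Barron, A. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*.
- Bhaskar, B., Tang, G., Recht, B. (2013). Atomic norm denoising with applications to line spectral estimation. *IEEE Trans. Signal Process.* 61.
- Bibaut, A., Zenati, H., Rahier, T., Kallus, N. (2026). Functional natural policy gradients. arXiv:2603.28681.
- Bradic, J., Chernozhukov, V., Newey, W., Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
- Cai, T. T., Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* 45.
- Chernozhukov, V., Newey, W., Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica* 90.
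- Foster, D., Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.
- Gu, Y. (2025). Open problem: Structure-agnostic minimax risk for partial linear model. *COLT*.
- Gu, Y., Yin, Q., Cai, T., Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. Preprint.
- Hirshberg, D., Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Hu, H., Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jin, J., Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Jin, Y., Ren, Z., Yang, Z., Wang, Z. (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.
- Kallus, N. (2018). Balanced policy evaluation and learning. *NeurIPS*.
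- Kitagawa, T., Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.
- Liu, L., Wang, X., Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.
- Luedtke, A., Chambaz, A. (2017). Faster rates for policy learning. arXiv:1704.06431.
- Mandal, D. (2026). Distributionally-robust policy learning with observational data. arXiv:2610.25591.
- Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- van der Laan, L., Luedtke, A., Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
- van der Vaart, A., Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, Y., Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.
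- Zhan, R., Ren, Z., Athey, S., Zhou, Z. (2021). Policy learning with adaptively collected data. arXiv:2105.02344.
- Zhou, Z., Athey, S., Wager, S. (2018). Offline multi-action policy learning: Generalization and optimization. arXiv:1810.04778.

# Appendix: Auxiliary Results and Missing Proofs

## A. Auxiliary Results

We use three classical facts; see van der Vaart and Wellner (1996).

- *Hoeffding's inequality.* For independent centered $\varepsilon_i\in[-1,1]$, we have $\mathbf P(|\sum_i b_i\varepsilon_i|>x)\le2\exp(-x^2/(2\sum_i b_i^2))$.
- *Dudley's inequality.* Suppose a process on a finite pseudometric space $(T,\rho)$ satisfies $\mathbf P(|Z_t-Z_{t'}|>x)\le2\exp(-x^2/(2\rho(t,t')^2))$. Then $\mathbf E\sup_{t,t'}|Z_t-Z_{t'}|\le C_0\int_0^\infty\sqrt{\log N(\epsilon,T,\rho)}\,d\epsilon$.
- *Sauer's lemma.* A binary class of VC dimension $k$ induces at most $(N+1)^k$ patterns on $N$ points.

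The next three lemmas concern one rotation and one action.

**Lemma 5.** $\mathbf E|r|_2^2\le C\big((\alpha^*)^2+1/n\big)$ *and* $\mathbf E|q|_2^2\le C\big((\beta^*)^2+1/n\big)$.

*Proof.* Condition on the pilot. Let

$$Z_j=D\big[(Y-f_j)^2-(Y-\mu)^2\big],\qquad \tau_j=\mathbf EZ_j=\mathbf E[e\,(f_j-\mu)^2],$$

and let $\bar Z_j$ be the average of $Z_j$ over the selection fold. We have $|Z_j|\le1$ and $\mathbf EZ_j^2\le4\tau_j$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, it follows that $\mathbf E\exp(-Z_j/8)\le\exp(-\tau_j/16)$. Hence

$$\mathbf E\sum_{j\ge0}(j+2)^{-2}\exp\big(m\tau_j/16-m\bar Z_j/8\big)\le1.$$

Keep only the selected index $\hat\jmath$ and apply Jensen's inequality. This gives

$$\mathbf E\tau_{\hat\jmath}\le2\,\mathbf E\Big[\bar Z_{\hat\jmath}+\frac{16\log(\hat\jmath+2)}m\Big]\le2\min_{j\ge0}\Big[\|f_j-\mu\|^2+\frac{16\log(j+2)}m\Big].$$

If $\alpha^*=\alpha$, take $j=0$ and average over the pilot. Otherwise, every $s\in(\alpha^*,\alpha]$ has $H_\mu(s)<ns^2$. So some $j$ satisfies $\|f_j-\mu\|\le s$ and $\log(j+2)\le ns^2+\log3$, and we let $s\downarrow\alpha^*$. The first claim follows, because $\eta\|r\|^2\le\tau_{\hat\jmath}$ and $\mathbf E|r|_2^2=2\mathbf E\|r\|^2$.

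The same argument, with weight one and response $D$, bounds $\mathbf E\|\bar e-e\|^2$. Truncation at $\eta$ only reduces the error, and $|q|\le\eta^{-2}|\bar e-e|$. ∎

**Lemma 6.**

*(a) For every $w\in\mathcal W$ and every vector $h$, $\|wh\|_*\le\sqrt2\|h\|_*$.*

*(b) The class $\{\mathbf 1\{\pi=a\}:\pi\in\Pi\}$ has VC dimension at most $32\kappa^2$. Consequently $L\le\bar L:=(1+32\kappa^2)\log n$.*

*(c) Condition on information that determines the atoms, as functions on the set of observed features, and their costs. Let $\xi$ be a random linear functional with $|\xi(h)|\le|h|_1$ for all $h$. Suppose that every atom $h$ satisfies*

$$\mathbf P\big(|\xi(h)|>t|h|_2/\sqrt m\big)\le2\exp(-t^2/4)\quad\text{for all }t>0.$$

*Then, with probability at least $1-1/n$, $|\xi(h)|\le4\|h\|_*$ for all $h$.*

*Proof.* (a) Multiplication by $w$ does not increase $|\cdot|_1$ or $|\cdot|_2$. It turns an atom with $k$ factors into one with $k+1$ factors, and $k+2\le2(k+1)$.

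(b) Suppose $k$ points are shattered. By Hoeffding's inequality, a Hamming ball of radius $1/4$ accounts for at most a fraction $\exp(-k/8)$ of the $2^k$ binary patterns. Thus $N_H(1/4)\ge\exp(k/8)$, and so $\kappa\ge\frac12\sqrt{k/8}$. Sauer's lemma and $2m+1\le n$ give the bound on $L$.

(c) There are at most $j|\mathcal W|^k$ atoms with given $j$ and $k$. So the probability that $|\xi(h)|>4\operatorname{cost}(h)$ for some atom is at most

$$\sum_{j\ge2}\sum_{k\ge0}2j^{-3}|\mathcal W|^k(n|\mathcal W|)^{-4(k+1)}\le1/n.$$

Outside this event, apply $\xi$ to any decomposition of $h$. ∎

**Lemma 7.** *Let $\langle\cdot,\cdot\rangle$ be a positive semidefinite symmetric bilinear form, $h^\circ$ a vector, and $\xi$ a linear functional with $|\xi(h)|\le\lambda\|h\|_*$ for all $h$. Then the function*

$$h\mapsto\tfrac12\langle h-h^\circ,h-h^\circ\rangle-\xi(h)+2\lambda\|h\|_*$$

*has a minimizer. Every minimizer $\hat h$ satisfies, for all $h$,*

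$$\langle\hat h-h^\circ,\hat h-h^\circ\rangle+2\lambda\|\hat h\|_*\le\langle h^\circ,h^\circ\rangle,\qquad |\langle\hat h-h^\circ,h\rangle|\le3\lambda\|h\|_*.$$

*Proof.* The function is continuous and at least $\lambda\|h\|_*$, so it has a minimizer. Comparing $\hat h$ with $0$ gives the first inequality. Comparing $\hat h$ with $\hat h+th$, as $t\to0$ from either side, gives $|\langle\hat h-h^\circ,h\rangle-\xi(h)|\le2\lambda\|h\|_*$. This implies the second. ∎

## B. Proof of Lemma 2

For (b), we may assume that some $b_i\ne0$. Let $\nu$ be the probability measure that puts mass proportional to $b_i^2$ on $x_i$. By Hoeffding's inequality, the process has sub-Gaussian increments for the pseudometric

$$\frac1m\Big(\sum_ib_i^2\Big)^{1/2}\sqrt{\nu(\pi\ne\pi')}.$$

The measure $\nu$ is within total variation $\epsilon$ of the empirical measure of some list with repetitions. So $\Pi$ has a $2\epsilon$-cover for $\nu(\pi\ne\pi')$ of size at most $N_H(\epsilon)$. Dudley's inequality then bounds the expected oscillation by $C_0\kappa(\sum_i b_i^2)^{1/2}/m$. The value at one fixed policy adds at most $(\sum_i b_i^2)^{1/2}/m$.

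For (a), symmetrize and condition on the data. Apply the same oscillation bound with $b_i=\max_{a,a'}|\Gamma_{ia}-\Gamma_{ia'}|$, and finish with Jensen's inequality. ∎

## C. Proof of Lemma 3

Condition on the pilots and the selection fold.

*Step 1: The outcome correction.* Up to an additive constant, the objective in (5) equals

$$\tfrac12P_m\big[\bar e\,(u-er/\bar e)^2\big]-\xi'(u)-\xi''(u)+2\lambda\|u\|_*,$$

where

$$\xi'(h)=P'_m\big[\{D(Y-\bar\mu)-er\}h\big],\qquad \xi''(h)=(P'_m-P_m)[er\,h].$$

Given all features, the variables in braces are independent and centered. They lie in $[-1,1]$, because $D(Y-\bar\mu)$ and its mean $er$ both lie in $[-\bar\mu,1-\bar\mu]$. By Hoeffding's inequality, Lemma 6(c) applies to $\xi'$.

For $\xi''$, pair the indices of $I$ with those of $I'$, and condition on the unordered pairs of features. This fixes the atoms as functions, and their costs. The orders within the pairs are independent and uniform. For an atom $h$, the variable $m\xi''(h)$ is therefore a Rademacher sum. Since $|er|\le1$, its squared coefficients total at most $2m|h|_2^2$. Also $|\xi''(h)|\le|h|_1$ for every $h$. So Lemma 6(c) applies to $\xi''$.

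Note that $\lambda\ge8$, because $\eta\le1/2$. Hence the event

$$G_1=\{|\xi'(h)+\xi''(h)|\le\lambda\|h\|_*\text{ for all }h\}$$

has probability at least $1-2/n$, and it belongs to $\mathcal H_1$. On $G_1$, Lemma 7 gives

$$P_m[z^2/\bar e]+2\lambda\|\hat u\|_*\le P_m[e^2r^2/\bar e],\qquad |P_m[zh]|\le3\lambda\|h\|_*\ \text{ for all }h.\tag{10}$$

Taking $h$ to be the indicator of one index $i\in I$, for which $\|h\|_*\le1/m$, gives $|z_i|\le3\lambda$. This proves (8).

*Step 2: The weight correction.* Given $\mathcal H_1$, the variables $\zeta_i$, $i\in I$, are independent, centered, and bounded by $1/\eta$. The vector $z$ is $\mathcal H_1$-measurable. On $G_1$, apply Lemma 6(c) to the functionals

$$h\mapsto P_m[\eta\zeta h]\qquad\text{and}\qquad h\mapsto P_m[\eta\zeta zh]/(3\lambda).$$

This gives an event $G_2\subseteq G_1$ in $\mathcal H_2$, of probability at least $1-4/n$, on which

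$$|P_m[\zeta h]|\le\lambda\|h\|_*,\qquad |P_m[\zeta zh]|\le3\lambda^2\|h\|_*\qquad\text{for all }h.\tag{11}$$

Up to an additive constant, the objective in (6) equals

$$\tfrac12P_m[D(v-q)^2]-P_m[\zeta v]+2\lambda\|v\|_*.$$

Lemma 7 now gives the claims in (9) about $\hat v$ and $y$. Finally, $D\gamma z=z-\zeta z$, so the remaining claim follows from (10) and (11). ∎

## D. Proof of Lemma 4

Let $G$ be the intersection of the $4d$ events $G_2$, one for each rotation and action. The difference $\hat Q(\pi)-\tilde Q(\pi)$ is one quarter of a sum of $4d$ terms of the form $P_m[w(\hat\Gamma-\Gamma)]$ with $w\in\mathcal W$. It therefore suffices to bound one such term on its event $G_2$. Expanding (7) gives

$$\hat\Gamma-\Gamma=\zeta(\hat u-r)-Dy\,(Y-\mu)+Dy\,(\hat u-r).\tag{12}$$

*Step 1: The centered terms.* The vector $\hat u-r$ is $\mathcal H_1$-measurable, and $\zeta$ is centered given $\mathcal H_1$. Since $\hat u=(z+er)/\bar e$, (8) gives $P_m[(\hat u-r)^2]\le C|r|_2^2$ on $G_1$.

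The vector $Dy$ is $\mathcal H_2$-measurable, and $D(Y-\mu)$ is centered given $\mathcal H_2$. On $G_2$, (9) gives $P_m[Dy^2]\le C|q|_2^2$.

Apply Lemma 2(b) conditionally on $\mathcal H_1$ and on $\mathcal H_2$ respectively, and then apply Lemma 5. The first two terms of (12) contribute at most

$$C(1+\kappa)\big(\alpha^*+\beta^*+n^{-1/2}\big)/\sqrt n\le C\Delta_n.$$

*Step 2: Two bounds on the bilinear term.* Let $B(w)=P_m[wDy(\hat u-r)]$, and work on $G_2$. For any vector $r'$,

$$B(w)=P_m\big[Dy\cdot w(\hat u-r')\big]-P_m\big[wDy\,(r-r')\big].$$

Bound the first term by (9), Lemma 6(a) and (8). Bound the second by Cauchy–Schwarz and (9). This gives

$$\sup_w|B(w)|\le C\big(|r|_2^2+\|r'\|_*+|q|_2\,|r-r'|_2\big).\tag{13}$$

Next, the definitions of $z$ and $q$ give the identity $\hat u-r=\gamma z-q\,\bar e\hat u$. For any vector $q'$, write $y=(q'-\hat v)+(q-q')$. Then

$$B(w)=P_m\big[D\gamma z\cdot w(q'-\hat v)\big]+P_m\big[wD\gamma z\,(q-q')\big]-P_m\big[wDy\,q\,\bar e\hat u\big].$$

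The first term is at most $C(\|q'\|_*+|q|_2^2)$ in absolute value, by (9) and Lemma 6(a). The second is at most $C|r|_2|q-q'|_2$, by (8). On $I$ we have $|\bar e\hat u|=|z+er|\le C$, so the third is at most $C|q|_2^2$, by Cauchy–Schwarz and (9). Thus

$$\sup_w|B(w)|\le C\big(|q|_2^2+\|q'\|_*+|r|_2\,|q-q'|_2\big).\tag{14}$$

*Step 3: Chaining when $\alpha^*\le\beta^*$.* We use (13). By Lemmas 5 and 1,

$$\mathbf E|r|_2^2\le C(\Psi_n+1/n).$$

For $k\ge0$, put $s_k=2^{-k}\alpha^*$ and $t_k=\sqrt{H_\mu(s_k)/n}$. Let $K$ be the first $k$ for which $s_k\le1/n$ or $t_k>\beta^*$; if $\alpha^*=0$, simply take $K=0$. On $(s_{k+1},s_k]$, the integrand in Lemma 1 is at least $\min(\beta^*,t_k)$. Hence

$$\sum_{k<K}s_kt_k+\beta^*s_K\le2\Psi_n+1/n.\tag{15}$$

For $0\le k<K$, choose a library entry $f^{(k)}$ with index at most $\exp(nt_k^2)$ and $\|f^{(k)}-\mu\|\le s_k$. These entries are deterministic. Put $f^{(-1)}=\bar\mu$ and

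$$r'=f^{(K-1)}-\bar\mu=\sum_{0\le k<K}\big(f^{(k)}-f^{(k-1)}\big).$$

Each nonzero summand is, up to sign, an atom with no policy factors. Its indices in the list $(g_j)$ are at most $4\exp(nt_k^2)$. Its expected $|\cdot|_2$ norm is at most $Cs_k$ when $k\ge1$. When $k=0$, it is at most $C(s_0+n^{-1/2})$ by Lemma 5. Using Lemma 6(b), and $t_0\le\beta^*$ when $K\ge1$, we get

$$\mathbf E\|r'\|_*\le C\Big(\sum_{k<K}s_kt_k+\frac{\beta^*}{\sqrt n}+\big(\alpha^*+n^{-1/2}\big)\sqrt{\bar L/n}\Big).$$

This is at most $C\Delta_n$, by (15) and the inequality

$$\alpha^*\sqrt{\bar L/n}\le(\alpha^*)^2+\bar L/n\le\Psi_n+\bar L/n.$$

Finally, $r-r'=\mu-f^{(K-1)}$ satisfies $\mathbf E|r-r'|_2^2\le C(s_K^2+1/n)$. This holds by construction when $K\ge1$, and by Lemma 5 when $K=0$. By Cauchy–Schwarz, Lemma 5 and (15),

$$\mathbf E\big[|q|_2|r-r'|_2\big]\le C\big(\beta^*+n^{-1/2}\big)\big(s_K+n^{-1/2}\big)\le C\Delta_n.$$

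So the right side of (13) has expectation at most $C\Delta_n$.

*Step 4: Chaining when $\beta^*<\alpha^*$.* Use (14), and repeat Step 3 with the nuisances exchanged. Now the entries $f^{(k)}$ approximate $e$. The chain starts at $\bar\gamma$ and passes through the functions $1/\max(f^{(k)},\eta)$. These belong to the list $(g_j)$ and satisfy

$$\big\|1/\max(f^{(k)},\eta)-\gamma\big\|\le\eta^{-2}\|f^{(k)}-e\|.$$

Every estimate of Step 3 therefore holds with a different $C$. ∎

## E. Proof of Theorem 2

Only the lower bound remains. By the pigeonhole principle, after relabeling the actions, there is an infinite set $E\subseteq\mathcal X$ on which one policy in $\Pi$ always plays action 1 and another always plays action 2.

Let $\rho_1\le\rho_2$ be the two effective errors, and let $H_1,H_2$ be the corresponding profiles. We call these the first and the second nuisance. If $\rho_1=0$, then $\Psi_n=0$ and only Step 5 is needed.

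*Step 1: A staircase.* For $k\ge1$, let $s'_k=2^{-k}\rho_1$ and $t'_k=\min\{\rho_2,\sqrt{H_1(s'_k)/n}\}$. The $t'_k$ are nondecreasing, and they lie in $[\rho_1,\rho_2]$ by (4). Lemma 1 gives $\Psi_n\le\sum_ks'_kt'_k$.

Keep $k=1$. Thereafter, keep each first index at which $t'_k$ has at least doubled since the last kept index. Finitely many indices are kept, and they carry at least a quarter of the sum. Now discard those with $n(t'_k)^2<64$. Since $s'_k\le t'_k$, this loses at most $\frac43\cdot\frac{64}n<\frac{86}n$.

Call the remaining pairs $(s_j,t_j)$, $j=1,\dots,J$. They satisfy

$$s_{j+1}\le s_j/2,\qquad t_{j+1}\ge2t_j,\qquad s_j\le\rho_1\le t_j\le\rho_2,\qquad 64\le nt_j^2\le H_1(s_j),$$

$$\sum_js_jt_j\ge\Psi_n/4-86/n.$$

If $J=0$, go to Step 5.

*Step 2: The distributions.* Let $M_j=\lceil\exp(nt_j^2/8)\rceil$. Identify a finite subset of $E$ with $\prod_j\{-1,1\}^{M_j}$, and let $X$ be uniform on it. For each $j$, choose one coordinate function $\phi_j$ from the $j$-th block.

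Put $(b_j,c_j)=(s_j,t_j)/10$ if the first nuisance is the mean reward, and $(b_j,c_j)=(t_j,s_j)/10$ otherwise. Define

$$S=\sum_jb_j\phi_j,\qquad T=\sum_jc_j\phi_j,\qquad \theta=\sum_jb_jc_j,$$

with all $\phi_j$ equal to zero off the support of $X$. Then

$$\max(|S|,\theta)\le\sum_jb_j\le\alpha^*/5,\qquad |T|\le\sum_jc_j\le\beta^*/5.$$

For $\sigma\in\{-1,1\}$, take unconfounded Bernoulli rewards with

$$e_1=\frac{1+\sigma T}d,\qquad e_2=\frac{1-\sigma T}d,\qquad \mu_1=\frac{1+S-\sigma\theta}2,\qquad \mu_2=\frac{1+S+\sigma\theta}2.$$

For $a\ge3$, let $e_a=1/d$ and $\mu_a=0$. Assumption 1 holds because $\eta\le1/(2d)$. Take the pilots $e_a^0=1/d$ for all $a$, $\mu_1^0=\mu_2^0=1/2$, and $\mu_a^0=0$ for $a\ge3$. Their errors are at most $\beta$ and $\alpha$ respectively.

*Step 3: The library.* We list functions by levels. Level 0 consists of the four constants $(1\pm\theta)/2$, $1/d$ and $0$. Level $j\ge1$ consists of

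$$\frac12\Big(1\pm\theta+\sum_{k\le j}b_k\phi_k\Big)\qquad\text{and}\qquad\frac1d\Big(1\pm\sum_{k\le j}c_k\phi_k\Big),$$

over all choices of $\phi_1,\dots,\phi_j$. After level $J$, repeat the zero function.

Levels $0,\dots,j$ contain at most $8M_1\cdots M_j$ entries. Since $M_k\le\exp(nt_k^2/4)$, for $j\ge1$ the logarithm of this number is at most

$$\log8+nt_j^2/3\le nt_j^2.$$

The nuisances of the actions $a\ge3$ are in level 0. We check the profiles for actions 1 and 2.

For the first nuisance and a tolerance $s$, let $j$ be the number of indices $k$ with $s_k\ge s$. Truncation at level $j$ has error at most $\sum_{k>j}s_k/10\le s$. If $j=0$, its log-index is at most $\log4\le H_1(s)$. If $j\ge1$, its log-index is at most $nt_j^2\le H_1(s_j)\le H_1(s)$.

For the second nuisance and a tolerance $t\ge\rho_2$, level 0 suffices. For $t<\rho_2$, the function itself has log-index at most $nt_J^2\le n\rho_2^2\le H_2(t)$, by (4).

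So all the distributions of Step 2 belong to $\mathcal P$.

*Step 4: The sign $\sigma$ cannot be learned.* Let $P_0$ be the distribution with the same features whose nuisances are the pilots. Put $U=1$ if $A=1$ and $U=-1$ if $A=2$, and let $W=2Y-1$. The likelihood ratio of one observation against $P_0$ equals $1$ when $A\ge3$. Otherwise it is

$$\Lambda=(1+\sigma UT)\big(1+W(S-\sigma\theta U)\big)=1+\sigma UT+W(S-\theta T)+\sigma UW(ST-\theta).$$

By the choice of $\theta$,

$$ST-\theta=\sum_{j<k}(b_jc_k+b_kc_j)\phi_j\phi_k.$$

Let $\Lambda'$ correspond to another choice $(\phi'_j)$ with the same $\sigma$, and put $\iota_j=\mathbf 1\{\phi_j=\phi'_j\}$. Under $P_0$, given $A\le2$, the variables $U$, $W$ and the coordinates of $X$ are independent uniform signs. Hence

$$\mathbf E_0[\Lambda\Lambda']=1+\frac2d\Big[\sum_j\big(c_j^2+(b_j-\theta c_j)^2\big)\iota_j+\sum_{j<k}(b_jc_k+b_kc_j)^2\iota_j\iota_k\Big]\le1+\frac1{16}\sum_jt_j^2\iota_j.$$

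The inequality uses $0\le b_j,c_j\le t_j/10$, $\theta\le1$ and $\sum_kt_k^2\le4/3$.

Let $\bar P_\sigma$ be the law of the sample when the $\phi_j$ are drawn independently and uniformly from their blocks. For two independent draws, the $\iota_j$ are independent Bernoulli variables with means $1/M_j$. Since $nt_j^2/16\ge4^j$,

$$1+\chi^2(\bar P_\sigma,P_0^n)\le\prod_j\Big(1+\frac{\exp(nt_j^2/16)}{M_j}\Big)\le\exp\Big(\sum_{j\ge1}\exp(-4^j)\Big)<1.02.$$

So $\bar P_1$ and $\bar P_{-1}$ are within total variation $\sqrt{0.02}<1/3$ of each other.

For any learner, let $\psi=P_X(\hat\pi(X)=2)$. This is a possibly randomized statistic with values in $[0,1]$. When $\sigma=1$, action 2 beats every other action by at least $\theta$ throughout the support, so the regret is at least $\theta(1-\psi)$. When $\sigma=-1$, the regret is at least $\theta\psi$. Averaging over $\sigma$ and $(\phi_j)$ gives expected regret at least $\frac\theta2\big(1-\frac13\big)$. Therefore

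$$\mathcal R_n\ge\frac\theta3\ge\frac1{300}\Big(\frac{\Psi_n}4-\frac{86}n\Big).\tag{16}$$

*Step 5: The parametric term.* Repeat the construction with $X$ a point mass in $E$, $S=T=0$ and $\theta=1/(10\sqrt n)$, using only level 0 of the library. The pilots are admissible because $\alpha\ge n^{-1/2}$. Now $1+\chi^2\le(1+\theta^2)^n<1.02$, so the same argument gives

$$\mathcal R_n\ge\frac1{30\sqrt n}.\tag{17}$$

The outer inequality in (16) also holds when $\rho_1=0$ or $J=0$, since its right side is then nonpositive. By (17), $1/n\le30\mathcal R_n$. Substituting this in (16) gives $\Psi_n\le C_0\mathcal R_n$, which together with (17) proves the theorem. ∎
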